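# θ-Monotone Operators with Relative Error: Critical Constants for Local Boundedness and Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the local boundedness theorem for θ-monotone operators survives when $\theta(x,y)=-\varphi(\|T(x)-T(y)\|)$ with $\varphi$ nondecreasing. On an infinite-dimensional Banach space, all such operators are locally bounded in the interior of their domains exactly when $\varphi(t)=o(t)$ at infinity. If $\varphi(t)=\delta t$ with $\delta<1$ and $T$ is everywhere defined, the points of local boundedness form a dense open set $\Omega$. For every Asplund space we give a formula for the threshold of $\delta$ above which $\Omega$ can be disconnected. It equals $1/\sqrt2$ in infinite-dimensional Hilbert spaces, and its least value over all Banach spaces is $1/3$. In $\ell_p$, $1<p<\infty$, the first degree in which $\Omega$ can have nontrivial homotopy has exact order $\delta^{-p}$ as $\delta\to0$. Finally, Kenderov's generic continuity theorem holds for these operators on all Asplund spaces exactly when $\delta<1/2$, and on all Hilbert spaces exactly when $\delta<1/\sqrt2$.

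2020 *Mathematics Subject Classification*. Primary 47H05; Secondary 47H04, 46B20

*Keywords*. θ-monotone operator, Relative error, Local boundedness, Asplund space, Generic continuity

## 1. Introduction

By a theorem of Rockafellar [12], a monotone operator on a Banach space is locally bounded in the interior of its domain. This was extended to pre-monotone operators in [4] for $\mathbb R^n$ and in [2] for Banach spaces. László [8] introduced θ-monotone operators, which satisfy
$$\langle x^*-y^*,x-y\rangle\ge\theta(x,y)\|x-y\|$$
on their graphs. Alimohammady, Alizadeh, Jahangir, Ramazannejad and Roohi [1, Corollary 4.16] give a local boundedness theorem for them in Banach spaces, assuming that each $\theta(x,\cdot)$ is locally bounded from below.

Our starting point is [1, Example 2.4], where an unbounded function is made θ-monotone by the choice $\theta(x,y)=-|T(x)-T(y)|$. This choice works for every function, so we ask what remains true when $\theta(x,y)=-\delta\|T(x)-T(y)\|$ with $0<\delta<1$. The theorem of [1] gives no information here, because its hypothesis on $\theta$ is equivalent to its conclusion. With the opposite sign of $\delta$, this condition defines the mappings studied by Kovalev [6]. With our sign, its infinitesimal form in $\mathbb R^n$ occurs in the work of Kovalev and Onninen [7] on invertibility. We know of no earlier treatment of the questions below.

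We will show that local boundedness fails for every $\delta>0$ in every infinite-dimensional space, and then measure the failure. Let $T$ be everywhere defined and let $\Omega$ be the set where it is locally bounded. In an infinite-dimensional Hilbert space our results read as follows.

- $\Omega$ is connected if $\delta<1/\sqrt2$. It can be the complement of a hyperplane if $\delta>1/\sqrt2$.
- Every continuous map $S^{m-1}\to\Omega$ is null-homotopic if $m+1<1/(16\delta^2)$. This can fail for every $m>200/\delta^2$.
- $T$ is generically single-valued and continuous if $\delta<1/\sqrt2$. If the space is nonseparable, $T$ can be nowhere single-valued when $\delta=1/\sqrt2$.

The last statement extends Kenderov's theorem [5] for monotone operators. Our use of cones is related to the angle-small sets of Preiss and Zajíček [11]. The construction in Section 5 borrows coordinatewise thresholding from the study of widths of $\ell_p$-balls [13].

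Section 2 fixes notation and gives two lemmas that pass from operators to cones and back. Section 3 identifies the errors that preserve local boundedness. Section 4 computes the threshold for connectedness, and Section 5 proves the bounds for higher connectivity. Section 6 treats generic continuity.

## 2. Preliminaries

All Banach spaces are real and nonzero, and $B(x,r)$ denotes an open ball. An operator $T:X\multimap X^*$ has domain $D(T)$ and graph $\operatorname{gr}(T)$. It is *locally bounded* at $x$ if it maps some neighborhood of $x$ to a bounded set. Let $\Omega(T)$ be the open set of all such points in $\operatorname{int}D(T)$, and put $\Sigma(T):=\operatorname{int}D(T)\setminus\Omega(T)$.

For an infinite set $\Gamma$, we write $X_p(\Gamma):=\ell_p(\Gamma)$ if $1<p<\infty$, and $X_\infty(\Gamma):=c_0(\Gamma)$. The dual space is $\ell_q(\Gamma)$, where $1/p+1/q=1$. The unit vectors are $e_\alpha$ and the coordinate functionals are $e_\alpha^*$.

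**Definition 2.1.** Let $\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing. An operator $T:X\multimap X^*$ is *monotone with error $\varphi$* if
$$\langle x^*-y^*,x-y\rangle\ge-\varphi(\|x^*-y^*\|)\,\|x-y\|,\qquad\forall (x,x^*),(y,y^*)\in\operatorname{gr}(T).\tag{1}$$
We put $\delta_\varphi:=\limsup_{t\to\infty}\varphi(t)/t$. By $\mathcal M_\delta(X)$ we denote the class of operators with $D(T)=X$ that satisfy (1) for $\varphi(t)=\delta t$.

For single-valued $T$, condition (1) is θ-monotonicity with $\theta(x,y)=-\varphi(\|T(x)-T(y)\|)$. The class $\mathcal M_0(X)$ consists of the everywhere defined monotone operators, while $\mathcal M_1(X)$ contains every everywhere defined operator.

Recall that $X$ is *Asplund* if all its separable subspaces have separable duals. We need the following known facts.

**Theorem 2.2.**

(i) (Josefson–Nissenzweig) [3, Chapter XII] *The dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors.*

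(ii) [3, Chapter XIII] *Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence.*

(iii) [9, Corollary 2.21] *Let $C$ be a proper closed subset of an Asplund space. For a dense set of points $x$ of the boundary of $C$, there is a unit functional $g$ with*
$$\langle g,y-x\rangle\le o(\|y-x\|)\qquad\text{as } y\to x,\ y\in C.$$

For $n\in\mathbb N$, define
$$A_n:=\operatorname{cl}\{y\in X:\ \|y^*\|\le n\text{ for some }y^*\in T(y)\}.$$
These closed sets cover $D(T)$. A *blow-up sequence* at $x$ is a sequence $(x_k,x_k^*)$ in $\operatorname{gr}(T)$ with $x_k\to x$ and $0<\|x_k^*\|\to\infty$. Its *directions* are $v_k:=x_k^*/\|x_k^*\|$. Every point of $\Sigma(T)$ has such a sequence.

**Lemma 2.3.** *Let $T$ be monotone with error $\varphi$, where $\delta_\varphi<\infty$. Consider a blow-up sequence at $x\in\Sigma(T)$.*

(i) *For each $n$ and each $\gamma>\delta_\varphi$, all large $k$ satisfy*
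$$\langle v_k,y-x_k\rangle\le\gamma\|y-x_k\|,\qquad\forall y\in A_n.$$

(ii) *For every $h\in X$, we have $\limsup_k|\langle v_k,h\rangle|\le\delta_\varphi\|h\|$.*

*Proof.* (i): If $(y,y^*)\in\operatorname{gr}(T)$ and $\|y^*\|\le n$, then (1) gives
$$\langle x_k^*,y-x_k\rangle\le\big(n+\varphi(\|x_k^*\|+n)\big)\|y-x_k\|.$$
By continuity this holds for all $y\in A_n$. Divide by $\|x_k^*\|$.

(ii): For small $t>0$, both points $x\pm th$ belong to some $A_n$. Apply (i) to them, then let $k\to\infty$ and $\gamma\downarrow\delta_\varphi$. □

The next lemma produces all our unbounded examples.

**Lemma 2.4.** *Let $0<\gamma<\delta_\varphi$, let $v_k\in X^*$ be unit functionals, and let $C_k\subseteq X$, $k\ge1$. Suppose that every point belongs to only finitely many $C_k$, and that*
$$C_k+h\subseteq C_k\quad\text{whenever}\quad\langle v_k,h\rangle>\gamma\|h\|.\tag{2}$$
*Then there is a single-valued $T:X\to X^*$, monotone with error $\varphi$, such that $\Sigma(T)$ is the set of points at which the family $(C_k)$ is not locally finite.*

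*Proof.* Choose $\beta\in(\gamma,\delta_\varphi)$ and $\varepsilon\in(0,1)$ with $\gamma+\varepsilon\le\beta(1-\varepsilon)$. Choose positive numbers $N_k$ such that
$$N_k\le\varepsilon N_{k+1},\qquad\varphi((1-\varepsilon)N_k)\ge\beta(1-\varepsilon)N_k.$$
Let $k(x)$ be the largest $k$ with $x\in C_k$, and put $T(x):=N_{k(x)}v_{k(x)}$. If there is no such $k$, put $k(x):=0$ and $T(x):=0$.

Inequality (1) is trivial when $k(x)=k(y)$. Suppose that $k:=k(x)>k(y)$. Then $x\in C_k$ and $y\notin C_k$, so $\langle v_k,y-x\rangle\le\gamma\|y-x\|$ by (2). Also $\|T(y)\|\le\varepsilon N_k$, and hence $\|T(x)-T(y)\|\ge(1-\varepsilon)N_k$. Therefore
$$\langle T(x)-T(y),x-y\rangle\ge-(\gamma+\varepsilon)N_k\|x-y\|\ge-\varphi(\|T(x)-T(y)\|)\|x-y\|.$$
Since $N_k\to\infty$, the operator $T$ is bounded on a set exactly when that set meets finitely many $C_k$. □

## 3. Errors that preserve local boundedness

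In this section we locate the exact limit of the local boundedness theorem. The positive assertions follow from the classical category argument.

**Theorem 3.1.** *Let $T:X\multimap X^*$ be monotone with error $\varphi$.*

(i) *If $\delta_\varphi<1$, then $\Omega(T)$ is dense in $\operatorname{int}D(T)$.*

(ii) *If $\delta_\varphi=0$, or if $\delta_\varphi<1$ and $\dim X<\infty$, then $\Sigma(T)=\emptyset$.*

*Conversely, if $\dim X=\infty$ and $\delta_\varphi>0$, there is a single-valued $T:X\to X^*$, monotone with error $\varphi$, such that $\Sigma(T)=\{0\}$.*

*Proof.* By Baire's theorem, every nonempty open subset of $D(T)$ contains a ball $B(a,r)$ lying in some $A_n$. Consider a blow-up sequence at $x\in\Sigma(T)$ and let $\gamma>\delta_\varphi$. Taking the supremum over this ball in Lemma 2.3(i), we get, for large $k$,
$$\langle v_k,a-x_k\rangle+r\le\gamma(\|a-x_k\|+r).\tag{3}$$

(i): For $\gamma<1$, inequality (3) excludes $x=a$. Hence $a\in\Omega(T)$.

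(ii): If $\delta_\varphi=0$, then (3) and Lemma 2.3(ii) give $r\le\gamma(\|a-x\|+r)$ for all $\gamma>0$, which is impossible. If $\dim X<\infty$, the directions have a cluster point of norm one, so Lemma 2.3(ii) forces $\delta_\varphi\ge1$.

For the converse, take a weak\* null sequence of unit functionals $v_k$ and $0<\gamma<\min\{1,\delta_\varphi\}$. The nonempty cones $C_k:=\{h:\langle v_k,h\rangle>\gamma\|h\|\}$ satisfy (2). They form a locally finite family at every $h\ne0$. The origin belongs to none of them, but lies in the closure of each. Apply Lemma 2.4. □

**Remark 3.2.** The bound $\delta_\varphi<1$ cannot be relaxed in (i) or in the finite-dimensional case of (ii), since every operator satisfies (1) with $\varphi(t)=t$.

## 4. Connectedness of the set of local boundedness

We now ask when the nowhere dense set $\Sigma(T)$ can separate the space.

**Definition 4.1.** For a Banach space $X$, put
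$$d(X):=\inf\{\delta\in[0,1]:\ \Omega(T)\text{ is disconnected for some }T\in\mathcal M_\delta(X)\}$$
and
$$s(X):=\inf\max\Big\{\|v\|,\ \limsup_k\|v_k-f\|\Big\}.$$
The last infimum is over all $v,f\in X^*$ and all sequences of unit functionals $v_k\xrightarrow{w^*}v$.

Both constants are at most $1$. For $s(X)$, take $f=0$. For $d(X)$, fix $f\neq 0$ and let $T(x)=f/\langle f,x\rangle$ off $\ker f$ and $T(x)=0$ on $\ker f$.

**Theorem 4.2.** *Let $X$ be a Banach space.*

(i) *If $s(X)<\delta\le1$, there is a single-valued $T\in\mathcal M_\delta(X)$ such that $\Sigma(T)$ is a closed hyperplane.*

(ii) *We have $1/3\le d(X)\le s(X)$.*

(iii) *If $X$ is Asplund, then $d(X)=s(X)$.*

*Proof.* (i): Fix $\gamma\in(s(X),\delta)$. Choose unit functionals $v_k\xrightarrow{w^*}v$ and $f\in X^*$ with $\|v\|<\gamma$ and $\|v_k-f\|\le\gamma$ for all $k$. Then $f\ne0$. Take $\eta>0$ with $\|v+\eta f\|\le\gamma$, and set
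$$f_k:=v_k-v-\eta f,\qquad C_k:=\{y:\ \langle f,y\rangle>0,\ \langle f_k,y\rangle>0\}.$$
Both $f$ and $f_k$ are within $\gamma$ of $v_k$, so (2) holds. The bounded sequence $(f_k)$ converges weak\* to $-\eta f$. Thus $(C_k)$ is locally finite off $\ker f$, and no $C_k$ meets $\ker f$.

Let $z\in\ker f$ and $r>0$. Take unit vectors $h_k$ with $\langle v_k,h_k\rangle\ge(1+\gamma)/2$. Then $\langle f,h_k\rangle$ and $\langle f_k,h_k\rangle$ are at least $(1-\gamma)/2$, while $\langle f_k,z\rangle\to0$. Hence $z+rh_k\in C_k$ for all large $k$. Lemma 2.4 gives an operator with $\Sigma(T)=\ker f$.

(ii): The upper bound follows from (i). For the lower bound, let $\delta<\gamma<1$ and $T\in\mathcal M_\delta(X)$. Suppose that $\Omega(T)$ is the union of two disjoint nonempty open sets $U_1,U_2$. Their closures cover $X$ by Theorem 3.1(i), so
$$E:=\operatorname{cl}U_1\cap\operatorname{cl}U_2$$
is a nonempty closed subset of $\Sigma(T)$. The open sets $G_i:=X\setminus\operatorname{cl}U_{3-i}$ partition $X\setminus E$. Since $U_i\subseteq G_i$, each $G_i$ has boundary $E$.

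By Baire's theorem, there are $n$ and an open ball $O$ with $\emptyset\ne E\cap O\subseteq A_n$. To $(z,z^*)\in\operatorname{gr}(T)$ attach the convex set
$$K(z,z^*):=\{y\in O:\ \langle z^*,y-z\rangle>\gamma\|z^*\|\|y-z\|\}.$$
Along any blow-up sequence these sets eventually miss $E$, by Lemma 2.3(i). Being convex, each of them then misses $G_1$ or $G_2$.

Let $E_i$ consist of the points of $E\cap O$ that have a blow-up sequence with $K(x_k,x_k^*)\cap G_i=\emptyset$ for all $k$. These two sets cover $E\cap O$, and a diagonal argument shows that they are relatively closed. Hence one of them, say $E_1$, contains $E\cap O'$ for some open ball $O'\subseteq O$ meeting $E$. Thus every $x\in E\cap O'$ has a blow-up sequence with
$$\langle v_k,y-x_k\rangle\le\gamma\|y-x_k\|,\qquad\forall y\in G_1\cap O.\tag{4}$$

Choose $a\in G_1$ so close to a point of $E\cap O'$ that $B(a,2r)\subseteq O'$, where $r:=\operatorname{dist}(a,E)>0$. Then $B(a,r)\subseteq G_1$. Given $\varepsilon\in(0,1)$, take $x\in E$ with $\|x-a\|<(1+\varepsilon)r$. By (4), inequality (3) holds for a blow-up sequence at $x$. Lemma 2.3(ii) now gives
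$$1-\delta(1+\varepsilon)\le\gamma(2+\varepsilon).$$
Letting $\varepsilon\downarrow0$ and $\gamma\downarrow\delta$, we obtain $\delta\ge1/3$.

(iii): Keep the setting of (ii), with $\gamma$ fixed. Apply Theorem 2.2(iii) to $X\setminus G_1$. We obtain $x\in E\cap O'$ and a unit functional $g$ with the following property: for each $\varepsilon\in(0,1/4)$ there is $r>0$ such that
$$x+rh\in G_1\cap O\quad\text{whenever}\quad\|h\|=1,\ \langle g,h\rangle\ge\varepsilon.$$
Take a blow-up sequence at $x$ satisfying (4). For large $k$, we have $\langle v_k,h\rangle\le\gamma+\varepsilon$ simultaneously for all these $h$.

Every unit vector $u\in\ker g$ is within $8\varepsilon$ of such an $h$. Indeed, one can normalize $u+4\varepsilon h_0$, where $\|h_0\|=1$ and $\langle g,h_0\rangle>1/2$. Since $\varepsilon$ is arbitrary,
$$\limsup_k\|v_k|_{\ker g}\|\le\gamma.$$
By the Hahn–Banach theorem, $\|v_k|_{\ker g}\|=\|v_k-a_kg\|$ for some bounded scalars $a_k$. Using Theorem 2.2(ii), pass to a subsequence with $a_k\to a_\infty$ and $v_k\xrightarrow{w^*}v$. Lemma 2.3(ii) gives $\|v\|\le\delta$. The choice $f=a_\infty g$ shows that $s(X)\le\gamma$. Hence $s(X)\le d(X)$. □

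**Corollary 4.3.** *For $1<p\le\infty$ and infinite $\Gamma$, we have $d(X_p(\Gamma))=2^{-1/q}$. In particular, $d(H)=1/\sqrt2$ for every infinite-dimensional Hilbert space $H$. Moreover, $d(c)=d(\ell_1)=1/3$.*

*Proof.* If $v_k\xrightarrow{w^*}v$ in $\ell_q(\Gamma)$, then for every $f$,
$$\|v_k-f\|^q=\|v-f\|^q+\|v_k-v\|^q+o(1).$$
Use this for $f$ and for $0$. For unit functionals $v_k$ it yields
$$1\le\|v\|^q+\limsup_k\|v_k-f\|^q,$$
so $s(X_p(\Gamma))\ge2^{-1/q}$. Equality is attained by $v_k=2^{-1/q}(e_0^*+e_k^*)$ and $f=v=2^{-1/q}e_0^*$, where $0,1,2,\dots$ label distinct points of $\Gamma$. Since $X_p(\Gamma)$ is Asplund, Theorem 4.2(iii) applies.

On the space $c$ of convergent sequences, let $L$ be the limit functional, and take $v_k=(2L-e_k^*)/3$, $v=L/3$ and $f=2L/3$. On $\ell_1$, let $v_k\in\ell_\infty$ have its first $k$ entries equal to $1/3$ and the others equal to $1$, and let $v$ and $f$ be the constant sequences $1/3$ and $2/3$. In both cases $s(X)\le1/3$, and Theorem 4.2(ii) applies. □

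## 5. Higher connectivity

Below the threshold of Section 4, the set $\Omega(T)$ is connected. We show that in $\ell_p(\Gamma)$ it becomes more highly connected as $\delta$ decreases, although no positive $\delta$ forces it to be contractible. Throughout, $m\ge1$ is an integer and $\Gamma$ is infinite.

**Theorem 5.1.** *Let $X=X_p(\Gamma)$ with $1<p\le\infty$, and let $T\in\mathcal M_\delta(X)$. If $4\delta(m+1)^{1/p}<1$, then every continuous map $S^{m-1}\to\Omega(T)$ is null-homotopic in $\Omega(T)$.*

*Proof.* Let $D$ be the closed $m$-dimensional ball. Fix $n$ and put $F:=\Sigma(T)\cap A_n$. We claim that the maps avoiding $F$ are dense in $C(D,X)$.

We may assume that $F\neq\emptyset$. Fix $f\in C(D,X)$, $t>0$ and a small $\eta>0$. Choose a finite cover $(O_i)$ of $D$ by nonempty open sets such that $\operatorname{diam}f(O_i)<\eta t$ and no point lies in more than $m+1$ of them. Normalizing a subordinate partition of unity, we get continuous functions $\alpha_i\ge0$, vanishing off $O_i$, with $\|(\alpha_i(s))_i\|_p=1$ for all $s\in D$.

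Choose $z_i\in f(O_i)$ and $x_i\in F$ with
$$\|z_i-x_i\|<\operatorname{dist}(z_i,F)+\eta t.$$
At each $x_i$, take a blow-up sequence whose directions converge weak\* to some $w_i$. Then $\|w_i\|\le\delta$ by Lemma 2.3(ii). Choose a finite set $\Gamma_0\subseteq\Gamma$ outside which every $w_i$ has norm less than $\eta$ and every $z_i-x_i$ has norm less than $\eta t$.

For $i=1,2,\dots$ in turn, choose a direction $v_i$ far out in the $i$-th sequence. By Lemma 2.3(i), we can arrange that
$$\langle v_i,y-x_i\rangle\le(\delta+\eta)\|y-x_i\|+\eta t,\qquad\forall y\in A_n.\tag{5}$$
By coordinatewise convergence, we can also arrange that $\|v_i-w_i-b_i\|<\eta$, where the functionals $b_i$ have finite supports disjoint from each other and from $\Gamma_0$. Thus $1-\delta-\eta\le\|b_i\|\le3$.

Let $u_i\in X$ be a unit vector with the same support as $b_i$ and $\langle b_i,u_i\rangle=\|b_i\|$. Then $u(s):=\sum_i\alpha_i(s)u_i$ is a unit vector depending continuously on $s$. We show that $f+tu$ avoids $F$.

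Suppose that $y:=f(s)+tu(s)\in F$. Choose $i$ with $\alpha_i(s)\ge(m+1)^{-1/p}$. Since $s\in O_i$, we obtain in succession
$$\|y-z_i\|\le(1+\eta)t,\qquad\|z_i-x_i\|\le(1+2\eta)t,\qquad\|y-x_i\|\le(2+3\eta)t.$$
Write $y-x_i=(z_i-x_i)+tu(s)+(f(s)-z_i)$. We have $|\langle w_i,u(s)\rangle|\le\eta$ and $|\langle b_i,z_i-x_i\rangle|\le3\eta t$. Hence, with absolute implied constants,
$$\begin{aligned}\langle v_i,y-x_i\rangle&=\langle w_i,z_i-x_i\rangle+t\alpha_i(s)\|b_i\|+O(\eta t)\\&\ge\big((1-\delta)(m+1)^{-1/p}-\delta-O(\eta)\big)t.\end{aligned}$$
By (5), the left side is at most $(2\delta+O(\eta))t$. Therefore $(m+1)^{-1/p}\le4\delta+O(\eta)$, which is false for small $\eta$. As $t$ is arbitrary, the claim follows.

The maps avoiding the closed set $F$ also form an open subset of $C(D,X)$. By Baire's theorem, the maps avoiding all of $\Sigma(T)$ are dense.

Now extend a given map $S^{m-1}\to\Omega(T)$ to a map $D\to X$, and approximate the extension by a map $D\to\Omega(T)$. The image of the sphere is a compact subset of the open set $\Omega(T)$. For a close enough approximation, the two boundary maps are therefore linearly homotopic in $\Omega(T)$. □

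The exponent in Theorem 5.1 cannot be improved.

**Theorem 5.2.** *Let $1<p<\infty$, $0<\delta<1$ and $m>2(10/\delta)^p$. There is a single-valued $T\in\mathcal M_\delta(\ell_p(\Gamma))$ such that $\Omega(T)$ contains an $(m-1)$-sphere that is not null-homotopic in $\Omega(T)$.*

For the proof, we place a short cone at each point of a dense sequence, and show that any compact part of their union can be compressed into dimension less than $m$ by a bounded displacement.

Fix $\gamma\in(0,\delta)$ with $2N\le m$, where $N:=(10/\gamma)^p$. Let $(x_k)$ be a dense sequence of finitely supported vectors in $\ell_p$. Choose $n_1<n_2<\cdots$ such that
$$x_l(n_k)=0\qquad\text{for all } l\le k.\tag{6}$$
Define the open sets
$$C_k:=\{z\in\ell_p:\ z(n_k)>\gamma\|z-x_k\|\},\qquad U:=\bigcup_k\{z\in C_k:\ z(n_k)<6\}.$$
The set $C_k$ satisfies (2) with $v_k=e_{n_k}^*$, and $x_k\in\operatorname{cl}C_k$. Identify $\mathbb R^m$ with the span of the first $m$ unit vectors, and let $\Pi$ be the coordinate projection onto it. Put $R:=40/(3\gamma)$.

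**Lemma 5.3.** *For every compact $K\subseteq U$, there is a continuous $\Phi:\ell_p\to\ell_p$ such that $\|\Phi(z)-z\|\le R$ for all $z$, and $\Pi\Phi(K)$ has Lebesgue measure zero in $\mathbb R^m$.*

*Proof.* Let $Z$ be the union of all subspaces spanned by fewer than $m$ vectors taken from the $x_k$ and the $e_n$. This is a countable union.

For $j\ge0$, put $t_j:=4^{-j}$. We first construct a map $P_j$ at the scale $t=t_j$. Set
$$\lambda_k(w):=\max\big\{0,\ \min\{w(n_k)-t,\ 10t-\gamma\|w-x_k\|\}\big\}.$$
These functions are $1$-Lipschitz. Since $w(n_k)\to0$ for every $w$, only finitely many of them are nonzero on any ball of radius $t/2$.

Call $k$ *active* at $w$ if $\lambda_k(w)>0$. Let $l$ be the least active index. By (6), every active $k$ satisfies $(w-x_l)(n_k)>t$. Since $\|w-x_l\|<10t/\gamma$, fewer than $N$ indices are active.

Put $\Lambda:=\sum_k\lambda_k$ and $\mu:=\min\{1,6\Lambda/t\}$. Where $\Lambda(w)>0$, define
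$$b(w):=\frac1{\Lambda(w)}\sum_k\lambda_k(w)x_k.$$
By convexity, $\|w-b(w)\|<10t/\gamma$. Let $\tau:\ell_p\to\ell_p$ be the $1$-Lipschitz map that truncates each coordinate to $[-t,t]$. Define
$$P_j(w):=\begin{cases}w-\mu(w)\,\tau(w-b(w)),&\Lambda(w)>0,\\ w,&\Lambda(w)=0.\end{cases}$$
This map has three properties.

(a) *We have $\|P_j(w)-w\|_\infty\le t_j$ and $\|P_j(w)-w\|\le10t_j/\gamma$.* This is immediate from the definition.

(b) *The map $P_j$ is locally Lipschitz.* On a ball of radius $t/2$ only finitely many indices occur. Hence, for some constant $M$,
$$\|b(w)-b(w')\|\le M\|w-w'\|/\Lambda(w')\qquad\text{if } 0<\Lambda(w)\le\Lambda(w').$$
Since $\mu(w)\le6\Lambda(w')/t$, the quantity $\mu(w)\|\tau(w-b(w))-\tau(w'-b(w'))\|$ is $O(\|w-w'\|)$. So is $|\mu(w)-\mu(w')|\,\|\tau(w'-b(w'))\|$. The latter estimate also covers the case $\Lambda(w)=0<\Lambda(w')$.

(c) *If $\Lambda(w)\ge t_j/6$, then $P_j(w)\in Z$.* In this case $P_j(w)=b(w)+(u-\tau(u))$, where $u:=w-b(w)$. The first term is a combination of fewer than $N$ of the $x_k$. The second has fewer than $N$ nonzero coordinates, because $\|u\|<10t/\gamma$.

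By compactness, there is $J$ such that every $z\in K$ lies in some $C_k$ with $3t_J/2<z(n_k)<6$. Define
$$\Phi:=P_0\circ P_1\circ\cdots\circ P_J.$$
By (a), $\|\Phi(z)-z\|\le(10/\gamma)\sum_j4^{-j}\le R$ for all $z$.

Let $z\in K$. Choose $k$ as above, and $j\le J$ with $3t_j/2<z(n_k)\le6t_j$. Put $w:=P_{j+1}\circ\cdots\circ P_J(z)$, an empty composition being the identity. Since $\sum_{i>j}t_i=t_j/3$, property (a) gives
$$w(n_k)>\tfrac32t_j-\tfrac13t_j=\tfrac76t_j,\qquad\gamma\|w-x_k\|<6t_j+\tfrac{10}3t_j=\tfrac{28}3t_j.$$
At the scale $t_j$ we therefore have $\lambda_k(w)\ge t_j/6$, and $P_j(w)\in Z$ by (c). Consequently,
$$\Pi\Phi(K)\subseteq\bigcup_{j=0}^J(\Pi\circ P_0\circ\cdots\circ P_{j-1})(Z).$$
By (b), the right side is a countable union of locally Lipschitz images of spaces of dimension less than $m$. It has measure zero. □

*Proof of Theorem 5.2.* We first work in $\ell_p$. Define the closed set
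$$F:=\{z\in\ell_p\setminus U:\ \|\Pi z\|\le R+1\}.$$
Let $D\subseteq\mathbb R^m$ be the closed ball of radius $R+2$ about $0$. Its boundary $S$ misses $F$.

Suppose that a continuous map $f:D\to\ell_p\setminus F$ is the identity on $S$. The compact set
$$K:=f(D)\cap\{z:\|\Pi z\|\le R+1\}$$
lies in $U$. Take $\Phi$ from Lemma 5.3 and put $g:=\Pi\circ\Phi\circ f$.

For $y\in S$ we have $\|g(y)-y\|\le R$, so the segment $[y,g(y)]$ misses the open unit ball of $\mathbb R^m$. By homotopy invariance of the Brouwer degree, $g(D)$ contains that ball. But $\|g(y)\|<1$ implies $f(y)\in K$. Hence the ball lies in the null set $\Pi\Phi(K)$, a contradiction. Thus $S$ is not null-homotopic in $\ell_p\setminus F$. In particular, $F\ne\emptyset$.

It remains to realize $F$ as $\Sigma(T)$. Choose a sequence $(y_i)$ in $F$ that has every point of $F$ as a cluster point. Choose $k_1<k_2<\cdots$ with $\|x_{k_i}-y_i\|\to0$, and consider the family $(C_{k_i})$.

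Let $z\in F$. Membership $z\in C_k$ forces $z(n_k)\ge6$, so $z$ lies in only finitely many members of the family. The family is not locally finite at $z$, because $x_{k_i}\in\operatorname{cl}C_{k_i}$.

Let $z\notin F$ and $\rho:=\operatorname{dist}(z,F)$. For large $i$, we have $\|z-x_{k_i}\|\ge3\rho/4$ and $z(n_{k_i})\le\gamma\rho/4$. For these $i$, the set $C_{k_i}$ misses $B(z,\gamma\rho/4)$. So the family is locally finite at $z$.

Lemma 2.4 now gives $T\in\mathcal M_\delta(\ell_p)$ with $\Sigma(T)=F$.

For general $\Gamma$, let $Q$ be the coordinate projection onto a copy of $\ell_p$. Then $Q^*TQ\in\mathcal M_\delta(\ell_p(\Gamma))$, and $\Omega(Q^*TQ)=Q^{-1}(\Omega(T))$ retracts onto $\Omega(T)$. □

**Corollary 5.4.**

(i) *Let $1<p<\infty$ and $0<\delta<1$. Let $m_p(\delta)$ be the least $m$ for which some $T\in\mathcal M_\delta(\ell_p(\Gamma))$ admits a continuous map $S^{m-1}\to\Omega(T)$ that is not null-homotopic. Then*
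$$(4\delta)^{-p}-1\le m_p(\delta)\le2(10/\delta)^p+1.$$

(ii) *If $\delta<1/4$, then $\Omega(T)$ is contractible for every $T\in\mathcal M_\delta(c_0(\Gamma))$.*

*Proof.* Part (i) combines Theorems 5.1 and 5.2. In (ii), Theorem 5.1 applies to every $m$. A connected open subset of a Banach space with trivial homotopy groups is contractible [10]. □

**Remark 5.5.** Corollary 5.4(i) determines the order of $m_p(\delta)$ for fixed $p$. We do not claim that the numerical constants in this section are optimal. Likewise, Theorem 4.2 does not decide the endpoint $\delta=d(X)$.

## 6. Generic continuity

Call $T$ *generically continuous* if it is single-valued and norm-to-norm upper semicontinuous at each point of a dense $G_\delta$ set. Kenderov [5] proved this property for monotone operators on Asplund spaces. We find the exact relative error that his theorem tolerates.

**Theorem 6.1.** *An operator $T\in\mathcal M_\delta(X)$ is generically continuous in each of the following cases:*

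(i) *$X^*$ is separable and $\delta<1$;*

(ii) *$X$ is Asplund and $\delta<1/2$;*

(iii) *$X=X_p(\Gamma)$, $1<p\le\infty$, and $\delta<2^{-1/q}$.*

*Proof.* Let $\operatorname{rad}A$ be the infimum of the radii of balls containing $A\subseteq X^*$. It suffices to show that every nonempty open set contains nonempty open sets $W$ with $\operatorname{rad}T(W)$ arbitrarily small. Indeed, the union of the open sets $W$ with $\operatorname{diam}T(W)<1/n$ is then dense for each $n$, and we intersect these unions.

Suppose this fails in an open set $V_0$. Let $r>0$ be the infimum of $\operatorname{rad}T(W)$ over nonempty open $W\subseteq V_0$. It is finite by Theorem 3.1(i). Fix $\varepsilon\in(0,r/3)$. After subtracting a constant from $T$, we find a nonempty open $V\subseteq V_0$ such that $\|x^*\|\le r+\varepsilon$ for all $x^*\in T(V)$.

*Separable reduction.* Let $W\subseteq V$ be an open ball. The weak\* compact sets
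$$\{\xi\in X^*:\ \|\xi\|\le2r,\ |\langle\xi-x^*,h\rangle|\le r-\varepsilon\},$$
indexed by triples $(x,x^*,h)$ with $x\in W$, $x^*\in T(x)$ and $\|h\|\le1$, have empty intersection. Attach to $W$ finitely many triples for which the intersection is already empty.

Construct increasing countable rational subspaces $Y_i$, with $Y_0$ meeting $V$. Require $Y_{i+1}$ to contain the vectors $x,h$ attached to every ball $W\subseteq V$ with rational radius and center in $Y_i$. Put $Y:=\operatorname{cl}\bigcup_iY_i$.

In case (i), start with a dense $Y_0$, so that $Y=X$. In case (iii), also put $e_\alpha$ into $Y_{i+1}$ whenever $\alpha$ is in the support of a vector of $Y_i$ or of a functional attached at that step. Then $Y$ is a coordinate subspace, and all these functionals are supported on its coordinates.

In each case $Y^*$ is separable. Moreover, for every nonempty relatively open $W_0\subseteq V\cap Y$ and every $\xi\in Y^*$, one of the attached pairs $(x,x^*)$ satisfies
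$$x\in W_0,\qquad\|x^*|_Y-\xi\|>r-\varepsilon.\tag{7}$$
To see this, take one of our balls $W$ with $W\cap Y\subseteq W_0$. If (7) failed for all its pairs, then $\|\xi\|\le2r$, and a Hahn–Banach extension of $\xi$ would lie in the empty intersection above.

*The estimate.* Select $y^*\in T(y)$ for each $y\in V\cap Y$. By Baire's theorem and the separability of $Y^*$, there are $\xi\in Y^*$ and a nonempty relatively open $W_0\subseteq V\cap Y$ in which the set
$$Q:=\{y\in V\cap Y:\ \|y^*|_Y-\xi\|<\varepsilon\}$$
is dense. Take $(x,x^*)$ as in (7), and put $a:=\|x^*|_Y-\xi\|$. Then $r-\varepsilon<a\le2r+3\varepsilon$.

The points $y\in W_0$ with $\langle x^*|_Y-\xi,y-x\rangle>(a-\varepsilon)\|y-x\|$ form a nonempty relatively open set. Choose such a point in $Q$. Inequality (1) gives
$$a-2\varepsilon\le\delta\|x^*-y^*\|.$$
In the three cases, $\|x^*-y^*\|$ is respectively at most
$$a+\varepsilon,\qquad2(r+\varepsilon),\qquad\big((a+\varepsilon)^q+(r+\varepsilon)^q\big)^{1/q}.$$
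The last bound holds because $x^*$ vanishes off the coordinates of $Y$.

Let $\varepsilon\to0$ along a sequence for which $a\to a_0\ge r$. We obtain $a_0\le\delta a_0$, $a_0\le2\delta a_0$, or $a_0\le2^{1/q}\delta a_0$, respectively. Each contradicts the corresponding hypothesis. □

**Example 6.2.** Let $\Gamma$ be uncountable, and regard $\omega_1$ as a subset of $\Gamma$. On $X_p(\Gamma)$, define
$$T(x):=\{e_\alpha^*:\ \alpha<\omega_1,\ x(\beta)=0\text{ for all }\beta\in[\alpha,\omega_1)\}.$$
Every $x$ has countable support, so every $T(x)$ is uncountable. Let $e_\alpha^*\in T(x)$ and $e_\beta^*\in T(y)$ with $\alpha>\beta$. Then $x(\alpha)=y(\alpha)=0$, and
$$\langle e_\alpha^*-e_\beta^*,x-y\rangle=-(x-y)(\beta)\ge-\|x-y\|=-2^{-1/q}\|e_\alpha^*-e_\beta^*\|\,\|x-y\|.$$
Thus $T$ is a bounded, nowhere single-valued member of $\mathcal M_{2^{-1/q}}(X_p(\Gamma))$.

**Corollary 6.3.** *Every member of $\mathcal M_\delta(X)$ is generically continuous for all Asplund spaces $X$ if and only if $\delta<1/2$. The same holds for all Hilbert spaces if and only if $\delta<1/\sqrt2$.*

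*Proof.* Apply Theorem 6.1 and Example 6.2, with $p=\infty$ and $p=2$, respectively. □

## References

[1] M. Alimohammady, M. H. Alizadeh, A. Jahangir, M. Ramazannejad and M. Roohi, *θ-monotone operators and bifunctions*, Filomat **36** (2022), 1819–1836.

[2] M. H. Alizadeh, N. Hadjisavvas and M. Roohi, *Local boundedness properties for generalized monotone operators*, J. Convex Anal. **19** (2012), 49–61.

[3] J. Diestel, Sequences and Series in Banach Spaces, Springer (1984).

[4] A. Iusem, G. Kassay and W. Sosa, *An existence result for equilibrium problems with some surjectivity consequences*, J. Convex Anal. **16** (2009), 807–826.

[5] P. S. Kenderov, *Monotone operators in Asplund spaces*, C. R. Acad. Bulgare Sci. **30** (1977), 963–964.

[6] L. V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. Lond. Math. Soc. (2) **75** (2007), 391–408.

[7] L. V. Kovalev and J. Onninen, *On invertibility of Sobolev mappings*, arXiv:0812.2350.

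[8] S. László, *θ-monotone operators and θ-convex functions*, Taiwanese J. Math. **16** (2012), 733–759.

[9] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer (2006).

[10] R. S. Palais, *Homotopy theory of infinite dimensional manifolds*, Topology **5** (1966), 1–16.

[11] D. Preiss and L. Zajíček, *Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions*, Rend. Circ. Mat. Palermo (2) Suppl. **3** (1984), 219–223.

[12] R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.

[13] M. Tsukamoto, *Macroscopic dimension of the $\ell^p$-ball with respect to the $\ell^q$-norm*, J. Math. Kyoto Univ. **48** (2008), 445–454.
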